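\documentclass[11pt, a4paper]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Equilibrium payoffs and the Legendre transform in nonzero-sum optimal stopping games with one dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all equilibrium payoffs of discounted $N$-player optimal stopping games driven by a regular one dimensional diffusion with natural boundaries. The gains depend on the state and on who stops. They need be neither ordered nor zero-sum, but must be continuous and negligible at the boundaries relative to the sum of the fundamental solutions. Players use non-randomised stopping times, and an equilibrium payoff means a limit of payoffs of $\eps$-equilibria of the rescaled game. Apart from finitely many payoffs of immediate stopping at each state, the graph of the rescaled Nash equilibrium payoffs is the largest compact set between two explicit obstacles on which linear functions have strict local maxima only where stopping can be enforced. This set is obtained by iterating Peskir's extension of the Legendre transform, and every point left after $n$ iterations is a limit of payoffs of $O(1/n)$-equilibria. A second iteration of the transform yields all subgame perfect payoffs. For a zero-sum game with ordered gains the set reduces to the shortest path between the two gains functions.
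\end{abstract}

\noindent{\footnotesize Keywords: optimal stopping games, Nash equilibrium, subgame perfection, convex analysis.}

\noindent{\footnotesize Mathematics Subject Classification (2020): 26B25, 60G40, 91A15, 91A55}

\section{Introduction}

This paper uses convex analysis to describe the equilibria of nonzero-sum optimal stopping games. For a one dimensional diffusion, a change of scale turns the value function of an optimal stopping problem into the concave biconjugate of the gains function (see \cite{DY} and \cite{DK}). In a zero-sum game the second player introduces an upper obstacle, and the value function becomes the shortest path between two graphs (see \cite{EV}, \cite{Peskir2} and \cite{Peskir}). Peskir \cite{Peskir} expressed this path through an extension of the Legendre transform, and Sexton \cite{Sexton} derived the value and a Nash equilibrium from that transform by analytical arguments.

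Nonzero-sum stopping games were approached through quasi-variational inequalities in \cite{BF}. Equilibria for two players who each prefer the other to stop are constructed in \cite{HZ}. Without such an ordering, randomised $\eps$-equilibria exist for two players \cite{LS} but need not exist for three \cite{LSV}. For one dimensional diffusions, geometric arguments give equilibria in hitting times under conditions on the gains in \cite{Attard}, \cite{DFM} and \cite{MaMo}. Randomised Markov equilibria are obtained for the war of attrition in \cite{DGM} and for unordered zero-sum games in \cite{CL}. Particular games with more players are studied in \cite{CO} and \cite{HL}.

These results prove existence or find equilibria of a prescribed form. A nonzero-sum game usually has many equilibria with different payoffs, so the counterpart of the value function is the set of all equilibrium payoffs. To our knowledge no geometric description of this set has been given, even for two players and Brownian motion.

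The aim of this paper is to show that the transform of \cite{Peskir} and \cite{Sexton} determines this set, both for Nash equilibria and for subgame perfect equilibria. We allow any number of players and arbitrary continuous gains satisfying the boundary condition (\ref{boundary}) below. Strategies are non-randomised, although for wars of attrition we show that randomisation produces no further Nash payoffs. Equilibrium payoffs are understood as limits of payoffs of $\eps$-equilibria. They include the payoffs of all exact equilibria, but we do not claim that each one is attained exactly. Since the sets may be empty, the results are also necessary and sufficient conditions for $\eps$-equilibria to exist for every $\eps>0$.

Several ideas are taken from elsewhere. Supporting an outcome by the threat of a zero-sum game is the device of the folk theorems, and is used for stochastic differential games in \cite{BCR}. Describing perfect equilibrium payoffs as a largest fixed point goes back to \cite{APS}, and to \cite{San} in continuous time. The duality between constrained martingales and locally convex functions appears in \cite{AH} and \cite{SZ}. Our error bound combines the auxiliary zero-sum game of \cite{HS} with increasing multipliers as in \cite{MM}. The game is defined in the next section, which ends with an outline of the results.

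\section{Semiharmonic characterisation}
\label{section setting}

Let $X$ be a regular diffusion without killing on $I=(a,b)$, with both boundaries natural in Feller's classification. It is realised on the canonical space with its right-continuous natural filtration $(\F_t)_{t\geq0}$, in which every martingale has a continuous version. Fix $r>0$, let $\varphi$ and $\psi$ be the increasing and decreasing positive solutions of $\mathbb{L}_Xf=rf$, where $\mathbb{L}_X$ is the generator, and put
\[
u=\varphi+\psi\qquad,\qquad F=\varphi/u .
\]
Then $F$ is an increasing homeomorphism of $I$ onto $(0,1)$.

There are $N\geq2$ players, and a coalition is a non-empty subset of $\{1,\dots,N\}$. For each coalition $S$ we are given a continuous gains function $\Phi^S:I\to\R^N$ such that
\begin{equation}
\lim_{x\downarrow a}\frac{\Phi^S(x)}{u(x)}=\lim_{x\uparrow b}\frac{\Phi^S(x)}{u(x)}=0. \label{boundary}
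\end{equation}
For instance, bounded gains satisfy (\ref{boundary}). These assumptions are in force throughout. Player $i$ selects a stopping time $\tau_i$. The game is ended at $\theta=\min_i\tau_i$ by the coalition $S=\{i\,|\,\tau_i=\theta\}$, and the vector of payoffs is $E_x[e^{-r\theta}\Phi^S(X_\theta)\mathbb{I}_{[\theta<\infty]}]$.

The rescaled gains $W^S=(\Phi^S/u)\circ F^{-1}$ extend continuously to $[0,1]$ with the value zero at both ends. As the boundaries are natural, $e^{-rt}\varphi(X_t)$ and $e^{-rt}\psi(X_t)$ are martingales (see \cite{UZ}). Let $Q$ be the measure with density $e^{-rt}u(X_t)/u(x)$ with respect to $P_x$ on $\F_t$, and let $E$ denote its expectation. Under $Q$ the process $Y=F(X)$ is a continuous martingale which converges to $0$ or $1$. If all players stop at or after a stopping time $\vartheta$, then on $\{\vartheta<\infty\}$
\[
E_x\big[e^{-r(\theta-\vartheta)}\Phi^S(X_\theta)\mathbb{I}_{[\theta<\infty]}\,\big|\,\F_\vartheta\big]
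=u(X_\vartheta)\,E\big[W^S(Y_\theta)\,\big|\,\F_\vartheta\big].
\]
From now on we work under $Q$, and `payoff' refers to the expectation of $W^S(Y_\theta)$. Thus payoffs and errors are measured in units of $u$.

\begin{definition}
\label{def equilibrium}
The stopping times $\tau_1,\dots,\tau_N$ form an \emph{$\eps$-equilibrium} if no player can increase their own payoff by more than $\eps$ by changing their stopping time.

A \emph{plan} for player $i$ assigns to each stopping time $\vartheta$ a stopping time $\tau_i(\vartheta)\geq\vartheta$ such that
\begin{equation}
\tau_i(\vartheta')=\tau_i(\vartheta)\quad\text{a.s. on }\{\vartheta\leq\vartheta'\leq\tau_i(\vartheta)\} \label{consistent}
\end{equation}
(compare \cite{LSV} and \cite{RS}). A profile of plans is a \emph{subgame perfect $\eps$-equilibrium} if, for all $\vartheta$ and $i$, replacing $\tau_i(\vartheta)$ by any $\tau\geq\vartheta$ increases the conditional payoff of player $i$ given $\F_\vartheta$ by at most $\eps$, a.s. on $\{\vartheta<\infty\}$.

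Let $y=F(x)$. The set $\mathcal{N}(y)$ of \emph{Nash equilibrium payoffs} consists of all limits of payoff vectors of $\eps_k$-equilibria started at $x$ with $\eps_k\to0$. The set $\mathcal{P}(y)$ of \emph{subgame perfect payoffs} is defined in the same way from subgame perfect $\eps_k$-equilibria.
\end{definition}

In the original units these sets are $u(x)\mathcal{N}(F(x))$ and $u(x)\mathcal{P}(F(x))$. We need the transform of \cite{Peskir} and \cite{Sexton} for semicontinuous obstacles. It is convenient to define it by means of lines which reach one obstacle before the other.

\begin{definition}
\label{def transform}
Let $G\leq H$ be upper semicontinuous functions from $[0,1]$ to $[-\infty,\infty)$. An affine function $\ell$ is \emph{admissible} at $y$ if there are $0\leq\alpha\leq y\leq\beta\leq1$ such that
\begin{equation}
\ell>G\text{ on }[\alpha,\beta]\quad,\quad \ell(\alpha)>H(\alpha)\quad,\quad \ell(\beta)>H(\beta). \label{admissible}
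\end{equation}
Let $(G)^{**}_H(y)$ be the infimum of $\ell(y)$ over all such $\ell$. For lower semicontinuous $G\leq H$ with values in $(-\infty,\infty]$, let $(H)^G_{**}(y)$ be the supremum of $\ell(y)$ over all affine $\ell$ and $\alpha\leq y\leq\beta$ such that
\begin{equation}
\ell<H\text{ on }[\alpha,\beta]\quad,\quad \ell(\alpha)<G(\alpha)\quad,\quad \ell(\beta)<G(\beta). \label{admissible below}
\end{equation}
\end{definition}

Both transforms lie between $G$ and $H$ and increase with $G$ and $H$. The points at which a given $\ell$ is admissible form an open set, so $(G)^{**}_H$ is upper semicontinuous. Likewise $(H)^G_{**}$ is lower semicontinuous.

We use one result about zero-sum games, the semiharmonic characterisation of \cite{Peskir2}, \cite{Peskir} and \cite{Sexton}. Let $G\leq H$ be continuous and vanish at $0$ and $1$. The game for $Y$ with gains $G$ and $H$ has a continuous value $V=(G)^{**}_H=(H)^G_{**}$, and
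\begin{equation}
V\text{ is concave on intervals in }\{V<H\}\text{ and convex on intervals in }\{V>G\}. \label{semiharmonic}
\end{equation}

Section \ref{section legendre} replaces the graph of $V$ by a subset of $[0,1]\times\R^N$ and replaces (\ref{semiharmonic}) by a condition on the local maxima of linear functions. Theorem \ref{theorem duality} shows that the largest set satisfying this condition is found by iterating the first transform. In Section \ref{section nash}, Theorem \ref{theorem nash} expresses $\mathcal{N}$ through this set and Theorem \ref{theorem rate} bounds the error after finitely many iterations. In Section \ref{section perfect} the second transform is used to remove threats which are not credible, and Theorem \ref{theorem perfect} identifies $\mathcal{P}$.

\section{An extension of the Legendre transform to sets}
\label{section legendre}

Let $g_i=W^{\{i\}}_i$ be the gain of player $i$ from stopping alone. Let $w$ be the smallest concave majorant of $\max_{i,S}|W^S_i|$, which is continuous and vanishes at $0$ and $1$. Put $B=\max w$ and
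\[
K_0=\{(y,v)\in[0,1]\times\R^N\,|\,g_i(y)\leq v_i\leq w(y)\text{ for all }i\}.
\]
The section of a set $K$ at $y$ is $K(y)=\{v\,|\,(y,v)\in K\}$. Note that $K_0(0)=K_0(1)=\{0\}$. In this section $\Gamma$ is any compact subset of $K_0$ containing $(0,0)$ and $(1,0)$. It will later be the set of points at which the game may end.

\begin{definition}
A compact set $K$ with $\Gamma\subseteq K\subseteq K_0$ \emph{spans} $\Gamma$ if, whenever the restriction to $K$ of a linear function on $\R^{1+N}$ has a strict local maximum at a point, that point belongs to $\Gamma$.
\end{definition}

Such sets satisfy a maximum principle.

\begin{lemma}
\label{lemma max}
Let $K$ span $\Gamma$ and let $\Psi:K\to\R$ be continuous with $\Psi\leq0$ on $\Gamma$. Suppose that for each $p_0\in K$ with $\Psi(p_0)>0$ there is an affine function $A$ with $A(p_0)=\Psi(p_0)$ and $\Psi(p)\geq A(p)-o(|p-p_0|^2)$ as $p\to p_0$ in $K$. Then $\Psi\leq0$ on $K$.
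\end{lemma}

\begin{proof}
Otherwise, for small $\delta>0$ the function $\Psi(p)+\delta|p|^2$ attains its maximum at a point $p_0$ with $\Psi(p_0)>0$. For $p\in K$ near $p_0$,
\[
0\geq A(p)-A(p_0)+2\delta\,p_0\cdot(p-p_0)+\tfrac{\delta}{2}|p-p_0|^2 .
\]
Hence $A(p)+2\delta\,p_0\cdot p$ has a strict local maximum on $K$ at $p_0\notin\Gamma$, a contradiction.
\end{proof}

Let $K$ be a compact set with convex sections and $\Gamma\subseteq K\subseteq K_0$. For $\lambda\in\R^N$ define the upper semicontinuous obstacles
\[
G_\lambda(y)=\max_{v\in\Gamma(y)}\lambda\cdot v\qquad,\qquad H_\lambda(y)=\max_{v\in K(y)}\lambda\cdot v,
\]
where $\max\emptyset=-\infty$. The transform of $K$ is
\begin{equation}
T_\Gamma(K)=\big\{(y,v)\,\big|\,\lambda\cdot v\leq(G_\lambda)^{**}_{H_\lambda}(y)\text{ for all }\lambda\in\R^N\big\}. \label{set transform}
\end{equation}
This set is closed, has convex sections and satisfies $\Gamma\subseteq T_\Gamma(K)\subseteq K$. Starting from $K_0$, put
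\begin{equation}
K_{n+1}=T_\Gamma(K_n)\qquad,\qquad \hull(\Gamma)=\bigcap_{n\geq0}K_n. \label{iteration}
\end{equation}
The next theorem is the duality principle for this transform.

\begin{theorem}
\label{theorem duality}
The set $\hull(\Gamma)$ has convex sections and is the largest set which spans $\Gamma$. It increases with $\Gamma$, and $\hull(\Gamma_n)\downarrow\hull(\Gamma)$ whenever $\Gamma_n\downarrow\Gamma$.
\end{theorem}

\begin{proof}
For the obstacles $G_\lambda$ and $H_\lambda$, condition (\ref{admissible}) says that $\Gamma$ and $K$ are each disjoint from a certain closed set. By compactness, if $\Gamma_n\downarrow\Gamma$ and $L_n\downarrow L$ then
\begin{equation}
\textstyle\bigcap_nT_{\Gamma_n}(L_n)\subseteq T_\Gamma(L). \label{limit}
\end{equation}
In particular $\hull(\Gamma)$ is a fixed point of $T_\Gamma$. Its sections are clearly convex.

We claim that every fixed point $K$ spans $\Gamma$. Suppose that $\lambda\cdot v-cy$ has a strict local maximum on $K$ at $(y_0,v_0)\notin\Gamma$. Then $0<y_0<1$, and since $K(y_0)$ is convex, $v_0$ is the only maximiser of $\lambda\cdot v$ on $K(y_0)$. Put $\ell(y)=\lambda\cdot v_0+c(y-y_0)$, so that $G_\lambda(y_0)<\ell(y_0)$. If $(y_k,v_k)\in K$, $y_k\to y_0$ and $\lambda\cdot v_k\geq\ell(y_k)$, then $v_k\to v_0$, and strictness gives $y_k=y_0$ for large $k$. Hence $H_\lambda<\ell$ on $[\alpha,\beta]\setminus\{y_0\}$ for some $\alpha<y_0<\beta$. By upper semicontinuity $\ell-\eta$ is admissible at $y_0$ for small $\eta>0$. This gives $(y_0,v_0)\notin T_\Gamma(K)=K$, a contradiction.

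Next let $K$ span $\Gamma$ and suppose that $K\subseteq K_n$. Let $\ell$, $\alpha$, $\beta$ satisfy (\ref{admissible}) for the obstacles of $\Gamma$ and $K_n$ in the direction $\lambda$. The function
\[
\Psi(y,v)=(\lambda\cdot v-\ell(y))^+\,\mathbb{I}_{[\alpha\leq y\leq\beta]}
\]
is continuous on $K$, vanishes on $\Gamma$ and is locally affine where it is positive. By Lemma \ref{lemma max} it vanishes on $K$. Thus $K\subseteq K_{n+1}$, and $K\subseteq\hull(\Gamma)$ by induction.

If $\Gamma\subseteq\Gamma'$ then $\hull(\Gamma)\cup\Gamma'$ spans $\Gamma'$, which proves monotonicity. Finally, if $\Gamma_n\downarrow\Gamma$ then $\bigcap_n\hull(\Gamma_n)$ is a fixed point of $T_\Gamma$ by (\ref{limit}), so it is contained in $\hull(\Gamma)$.
\end{proof}

The next two lemmata relate the hull to martingales. The first shows that $Y$ can drive a martingale from any point of the hull to a neighbourhood of $\Gamma$ without any other source of randomness.

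\begin{lemma}
\label{lemma construct}
Let $(y,v)\in\hull(\Gamma)$, $Y_0=y\in(0,1)$ and $\delta>0$. There are a finite stopping time $\theta$ and a continuous martingale $M_t=(Y_{t\wedge\theta},v(t))$, started at $(y,v)$ and stopped at $\theta$, such that almost surely
\[
\sup_t\dist(M_t,\hull(\Gamma))\leq\delta\qquad,\qquad\dist(M_\theta,\Gamma)\leq\delta .
\]
\end{lemma}

\begin{proof}
Write $K=\hull(\Gamma)$. Call a segment in $\R^{1+N}$ vertical if its first coordinate is constant. By a \emph{tree} we mean a finite binary tree of points of $\R^{1+N}$ in which each internal node is interior to the segment joining its children, and no such segment is vertical. A Brownian motion moves a point through a tree as follows. The point starts at the root and slides along the segment joining the children, with the Brownian motion as its first coordinate. On reaching a child it passes to the segment of that child, until it reaches a leaf. The moving point is a continuous martingale.

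Let $U$ be a bounded open neighbourhood of $K$ in $\R^{1+N}$. For $p\in U$ let $\Psi(p)$ be the infimum of the expected distance from the final leaf to $\Gamma$, over trees with root $p$ whose segments lie in $U$. Joining two trees shows that $\Psi$ is convex on every non-vertical segment in $U$. A bounded function which is convex in $N+1$ independent directions is locally Lipschitz. Hence $\Psi$ is continuous, and so it is convex on every ball in $U$. It vanishes on $\Gamma$, so it vanishes on $K$ by Lemma \ref{lemma max}.

Choose $\eta\in(0,\delta/2)$ so small that every point within $\eta$ of $K$ with first coordinate $0$ or $1$ is at distance less than $\delta$ from $\Gamma$. By the previous paragraph, for each $p\in K$ and $k\geq1$ there is a tree with root $p$, lying within $2^{-k}\eta$ of $K$, whose final leaf is within $\delta/2$ of $\Gamma$ with probability at least $1/2$. Run the tree for $(y,v)$ and $k=1$. When the $k$-th tree ends, take a point $p\in K$ nearest to its untranslated leaf, and run the tree for $p$ and $k+1$, translated to start at the current position. The successive translations differ by at most $2^{-k}\eta$, so the moving point stays within $\eta$ of $K$. Each tree ends within $\delta$ of $\Gamma$ with conditional probability at least $1/2$.

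Stop when the distance to $\Gamma$ is first at most $\delta$. Almost surely this happens after finitely many trees, and before the Brownian motion leaves $(0,1)$. The construction does not depend on the time parametrisation of the path, and $Y$ is a time change of a Brownian motion run until it leaves $(0,1)$. It therefore applies to $Y$.
\end{proof}

\begin{lemma}
\label{lemma confine}
Let $M^k$ be right-continuous martingales, on arbitrary stochastic bases, with values in $[0,1]\times[-B,B]^N$ and with continuous first coordinate. If $\sup_t\dist(M^k_t,K_0)\to0$ and $\dist(M^k_\infty,\Gamma)\to0$ in probability, then $\sup_t\dist(M^k_t,\hull(\Gamma))\to0$ in probability.
\end{lemma}

\begin{proof}
It suffices to prove the conclusion for each $K_n$ in place of $\hull(\Gamma)$. Suppose that it holds for $K_n$. By compactness it is enough to show that each $(y,v)\in K_n\setminus K_{n+1}$ has a neighbourhood which $M^k$ visits with probability tending to zero.

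Take $\lambda$ and an admissible $\ell$, with interval $[\alpha,\beta]$, such that $L(y,v):=\lambda\cdot v-\ell(y)>0$. As $(y,v)\in K_n$ we have $\alpha<y<\beta$. Choose $\eta>0$ and a ball around $(y,v)$ on whose closure $L\geq\eta$ and the first coordinate lies in $(\alpha,\beta)$. Let $\rho$ be the hitting time of the ball, and let $\sigma\leq\infty$ be the first later time at which the first coordinate equals $\alpha$ or $\beta$. By (\ref{admissible}), $L$ is negative on the sections of $K_n$ at $\alpha$ and $\beta$ and on the part of $\Gamma$ over $[\alpha,\beta]$. These sets are compact, so the probability of $\{\rho<\infty,\,L(M^k_\sigma)>0\}$ tends to zero. Optional sampling gives
\[
\eta\,P(\rho<\infty)\leq E\big[L(M^k_\sigma)^+\,\mathbb{I}_{[\rho<\infty]}\big]\to0 . \qedhere
\]
\end{proof}

\section{Nash equilibrium in nonzero-sum optimal stopping games}
\label{section nash}

We first identify where the game can end. If a coalition $S$ not containing $i$ is about to stop, player $i$ may let it do so, join it or preempt it. The lowest level to which the others can hold player $i$ by stopping is therefore
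\[
h_i=g_i\vee\min_{S\not\ni i}\big(W^S_i\vee W^{S\cup\{i\}}_i\big).
\]
Let $m_i=(h_i)^{g_i}_{**}$ be the value of the zero-sum game with gains $g_i\leq h_i$. Let $\A_0$ be the set of pairs $(y,S)$ such that
\begin{align}
W^S_i(y)&\geq W^{S\triangle\{i\}}_i(y)&&\text{for every $i$ with }S\neq\{i\}, \label{balanced}\\
m_i(y)&=g_i(y)&&\text{if }S=\{i\}, \label{alone}
\end{align}
where $\triangle$ is the symmetric difference. This set is closed and contains all pairs with $y\in\{0,1\}$. For any closed $\A\subseteq\A_0$ containing these end pairs, put
\begin{equation}
\Gamma(\A)=\{(y,W^S(y))\,|\,(y,S)\in\A\}\quad,\quad
\V_{\A}=\Gamma(\A)\cup\hull(\Gamma(\A)\cap K_0). \label{V}
\end{equation}
The distance from a pair $(y,S)$ to $\A$ means the distance from $y$ to $\{z\,|\,(z,S)\in\A\}$.

The first lemma gives necessary conditions for equilibrium. It is stated for conditioned subgames so that it can be used again in Section \ref{section perfect}.

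\begin{lemma}
\label{lemma necessary}
Let $\eps_k\to0$. For each $k$ take a stopping time $\vartheta$, an event $D\in\F_\vartheta$ of positive probability on which $\vartheta<\infty$, and stopping times $\tau_i\geq\vartheta$. Suppose that under $Q_k=Q(\,\cdot\,|D)$ no player gains more than $\eps_k$ by changing to another stopping time $\tau\geq\vartheta$. Let $M_t=(Y_{t\wedge\theta},v(t))$, where $v(t)=E[W^S(Y_\theta)|\F_t]$. Then, in $Q_k$-probability,
\[
\text{\rm(i)}\;\;\mathbb{I}_{[\theta>\vartheta]}\sup_{\vartheta\leq t\leq\theta}\dist(M_t,K_0)\to0\qquad,\qquad
\text{\rm(ii)}\;\;\dist((Y_\theta,S),\A_0)\to0 .
\]
\end{lemma}

\begin{proof}
Fix $i$ and $\delta>0$. By Jensen's inequality $v_i(t)\leq w(Y_{t\wedge\theta})$. Let $\sigma$ be the first time in $[\vartheta,\theta)$ at which $v_i(t)\leq g_i(Y_t)-\delta$, with $\sigma=\infty$ if there is none. Using $\tau_i\wedge\sigma$ gains at least $\delta\,Q_k(\sigma<\theta)$, so this probability tends to zero. Since $M$ is continuous at $\theta$, (i) follows.

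On the event that $(Y_\theta,S)$ violates (\ref{balanced}) for player $i$, that player can join or leave $S$ at time $\theta$. Hence the expected size of the violation is at most $\eps_k$.

Next let $A$ be the event that $S=\{i\}$ and $(m_i-g_i)(Y_\theta)\geq2\delta$. On $A$ we have $\sigma':=\min_{j\neq i}\tau_j>\theta$. For $0<s<\delta$ let $\rho_s$ be the first time after $\theta$ at which $(m_i-g_i)(Y_t)=s$. On $A$ these times are finite and distinct, so we may fix $s$ with $\rho_s\neq\sigma'$ a.s. On $A$ let player $i$ stop at $\rho_s$ if $\rho_s<\sigma'$, and otherwise take the better of joining and not joining the others at $\sigma'$. In the second case $h_i\geq m_i>g_i$ at $Y_{\sigma'}$, so the player receives at least $h_i(Y_{\sigma'})$. In both cases the player receives at least $m_i(Y_{\rho_s\wedge\sigma'})-\delta$. By (\ref{semiharmonic}), $m_i(Y)$ is a submartingale from $\theta$ to $\rho_s$, so $\delta\,Q_k(A)\leq\eps_k$. As all functions in (\ref{balanced}) and (\ref{alone}) are continuous, (ii) follows.
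\end{proof}

\begin{lemma}
\label{lemma enforce}
For every $\eps>0$ there is $\delta>0$ with the following property. Let $M_t=(Y_{t\wedge\theta},v(t))$ be a continuous martingale stopped at a finite stopping time $\theta$, with $|v_i|\leq B+1$. Suppose that $Q(\dist(M_\theta,\Gamma(\A_0))>\delta)\leq\delta$ and that for all $i$ and all stopping times $\tau$
\begin{equation}
E\big[(g_i(Y_\tau)-v_i(\tau))\,\mathbb{I}_{[\tau<\theta]}\big]\leq\gamma . \label{early}
\end{equation}
Then there is a $(\gamma+\eps)$-equilibrium whose payoff is within $\eps$ of $v(0)$.
\end{lemma}

\begin{proof}
Below, $o(1)$ refers to $\delta\to0$ and is uniform in $M$. If $M_\theta$ is within $\delta$ of $(z,W^S(z))$ for some $(z,S)\in\A_0$, let the first such $S$ in a fixed ordering stop at $\theta$. Otherwise let everybody stop. The payoff is then $v(0)+o(1)$.

If $S=\{i\}$, let $\rho$ be the first time after $\theta$ with $|Y_t-Y_\theta|=\delta$, and let $\sigma$ be the first time from $\rho$ onwards with $m_i(Y_t)=h_i(Y_t)$. At $\sigma$ a coalition attaining the minimum in $h_i(Y_\sigma)$ stops. In all other cases players outside $S$ never stop.

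Suppose that player $i$ deviates to $\tau$, and consider the event that $\tau\geq\theta$ and $M_\theta$ is within $\delta$ of $\Gamma(\A_0)$. If $S\neq\{i\}$ the player receives at most $v_i(\theta)+o(1)$ by (\ref{balanced}). If $S=\{i\}$ the player receives at most $m_i(Y_{\tau\wedge\sigma})$. Now $m_i(Y)$ changes by $o(1)$ between $\theta$ and $\rho$, and is a supermartingale from $\rho$ to $\sigma$ by (\ref{semiharmonic}). By (\ref{alone}) the conditional payoff given $\F_\theta$ is again at most $v_i(\theta)+o(1)$. Together with (\ref{early}) this bounds the payoff of the deviation by $E[v_i(\tau\wedge\theta)]+\gamma+o(1)=v_i(0)+\gamma+o(1)$.
\end{proof}

We can now prove the first main result.

\begin{theorem}
\label{theorem nash}
Suppose that the gains are continuous and satisfy (\ref{boundary}). Then the Nash equilibrium payoffs of Definition \ref{def equilibrium} are
\[
\mathcal{N}(y)=\V_{\A_0}(y)\qquad\text{for all }y\in(0,1).
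\]
In particular $\mathcal{N}(y)$ is the union of a compact convex set, possibly empty, and at most $2^N-1$ points.
\end{theorem}

\begin{proof}
Take $\eps_k$-equilibria whose payoffs converge to $v$. As $\F_0$ is trivial we may pass to a subsequence along which either a fixed coalition $S$ stops at time zero, or $\theta>0$ a.s. In the first case Lemma \ref{lemma necessary}(ii) gives $(y,S)\in\A_0$, and $v=W^S(y)$. In the second case the same lemma shows that the distances from $M_\theta$ to $\Gamma(\A_0)$ and to $K_0$ tend to zero in probability. By compactness so does the distance to their intersection. Lemma \ref{lemma confine} then gives $(y,v)\in\hull(\Gamma(\A_0)\cap K_0)$.

Conversely, if $(y,v)\in\Gamma(\A_0)$ apply Lemma \ref{lemma enforce} with $\theta=0$. If $(y,v)$ lies in the hull, apply it to the martingales of Lemma \ref{lemma construct}. These stay within $\delta$ of $K_0$, so (\ref{early}) holds with $\gamma\to0$ as $\delta\to0$.
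\end{proof}

\begin{remark}
In the zero-sum game of \cite{Sexton}, with rescaled gains $G\leq H$ and value $V$, we have $m_1=V$ and $m_2=-V$. The set $\Gamma(\A_0)$ is the part of the graph of $(V,-V)$ over $\{V=G\}\cup\{V=H\}$. The graph spans this set because it is straight elsewhere, and it is the whole hull because the value is unique. Thus Theorem \ref{theorem nash} reduces to the description of $V$ as a cord stretched between two obstacles.
\end{remark}

The game is a \emph{war of attrition} if $W^S_i=g_i$ for $i\in S$ and $W^S_i\geq g_i$ for $i\notin S$. In this case $\Gamma(\A_0)\subseteq K_0$. A randomised strategy for player $i$ is a stopping time of the filtration enlarged by a random variable $\zeta_i$, where $(\zeta_1,\dots,\zeta_N)$ is independent of $X$.

\begin{corollary}
\label{corollary mixed}
In a war of attrition $\mathcal{N}(y)$ is the convex set $\hull(\Gamma(\A_0))(y)$. It is unchanged if randomised strategies are allowed, whatever the joint law of the $\zeta_i$.
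\end{corollary}

\begin{proof}
The first statement is contained in Theorem \ref{theorem nash}. An $\eps$-equilibrium remains one when randomised deviations are allowed. By Lemma \ref{lemma confine} it remains to verify Lemma \ref{lemma necessary} for randomised strategies and $\vartheta=0$, without the indicator in (i).

Define $M$ in the filtration of an observer who sees $X$ and learns $(\theta,S)$ at time $\theta$. It is a right-continuous martingale with first coordinate $Y_{t\wedge\theta}$, and $M_\theta\in K_0$. Before $\theta$ the time $\sigma$ in the proof of (i) agrees with a stopping time $\widetilde\sigma$ of $X$, as always in a progressive enlargement. The deviations $\tau_i\wedge(\widetilde\sigma+s)$ with $s\downarrow0$ give $\delta\,Q(\sigma<\theta)\leq\eps_k$, which is (i).

For (ii), let player $i$ stop at the first time from $\tau_i+s$ onwards at which $m_i(Y_t)=g_i(Y_t)$. This changes nothing if $i\notin S$. If $S=\{i\}$, the player now receives at least the value of $m_i(Y)$ when the game ends. Since $Y$ is a martingale given all the $\zeta_j$, using (\ref{semiharmonic}) and letting $s\downarrow0$ gives
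\[
E\big[(W^{S\setminus\{i\}}_i-g_i)(Y_\theta)\,\mathbb{I}_{[i\in S\neq\{i\}]}\big]+E\big[(m_i-g_i)(Y_\theta)\,\mathbb{I}_{[S=\{i\}]}\big]\leq\eps_k .
\]
Both integrands are non-negative, and (\ref{balanced}) holds automatically for $i\notin S$. This gives (ii).
\end{proof}

The next result shows that the iteration (\ref{iteration}) may be stopped after finitely many steps. The error does not depend on the modulus of continuity of the gains.

\begin{theorem}
\label{theorem rate}
Under the assumptions of Theorem \ref{theorem nash}, define $K_n$ by (\ref{iteration}) with $\Gamma=\Gamma(\A_0)\cap K_0$. Let $n\geq1$, $0<y<1$ and $(y,v)\in K_{Nn+1}$. Then $v$ is a limit of payoffs of $\eps$-equilibria for every $\eps>3NB/n$.
\end{theorem}

\begin{proof}
Take a finite grid in $[0,1]$ containing $0$, $y$ and $1$. Let $\xi_0=y,\xi_1,\dots$ be the nearest neighbour martingale on the grid, absorbed at the ends. Let $\omega$ be the largest oscillation of any $g_i$ over a cell, and put $\hat g_i=g_i-\omega$. For a grid point $z$ let $C(z)$ be the convex hull of the sections of $\Gamma$ over the closed cells containing $z$. An \emph{outcome} is a randomised stopping time $\theta$ of $\xi$, no later than absorption, together with a random vector $\pi\in C(\xi_\theta)$ chosen at time $\theta$.

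\emph{Step 1.} Let $H^k_\lambda$ be the upper obstacle associated with $K_k$, and put
\[
c(z,\lambda)=\max_{v'\in C(z)}\lambda\cdot v'\qquad,\qquad U_k(z,\lambda)=c(z,\lambda)\vee(G_\lambda)^{**}_{H^k_\lambda}(z).
\]
Let $k\geq1$ and $\mu\in\R^N_+$. Since $K_k=T_\Gamma(K_{k-1})\subseteq K_0$,
\[
(G_\lambda)^{**}_{H^k_\lambda}\leq H^k_\lambda\leq H^k_{\lambda+\mu}-\mu\cdot g\leq(G_{\lambda+\mu})^{**}_{H^{k-1}_{\lambda+\mu}}-\mu\cdot g .
\]
Every vector in $C(z)$ dominates $\hat g(z)$, so
\begin{equation}
U_k(z,\lambda)\leq U_{k-1}(z,\lambda+\mu)-\mu\cdot\hat g(z). \label{jump}
\end{equation}
We also claim that for $k\geq0$
\begin{equation}
U_k(z,\lambda)>c(z,\lambda)\quad\Longrightarrow\quad U_k(z,\lambda)\leq E[U_k(\xi_{t+1},\lambda)\,|\,\xi_t=z]. \label{step}
\end{equation}
The left side forces $0<z<1$. Let $z_\pm$ be the neighbours of $z$. If the right side fails, there is an affine $\ell$ with $\ell(z_\pm)>U_k(z_\pm,\lambda)$ and $c(z,\lambda)<\ell(z)<U_k(z,\lambda)$. Then $\ell>G_\lambda$ on $[z_-,z_+]$. Take $\ell'$ admissible at $z_+$, with interval $[\alpha,\beta]$, such that $\ell'(z_+)<\ell(z_+)$. Either $\ell>\ell'$ on $[z_+,\beta]$, or $\ell>\ell'$ on $[\alpha,z_+]$. In the second case $\alpha>z$, since otherwise $\ell'$ would be admissible at $z$ with $\ell'(z)<U_k(z,\lambda)$. In both cases there is a point $z'>z$ with $\ell>G_\lambda$ on $[z,z']$ and $\ell(z')>H^k_\lambda(z')$. The same holds to the left of $z$, so $\ell$ is admissible at $z$. This contradiction proves (\ref{step}).

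\emph{Step 2.} Fix $\lambda\in\R^N$ and non-decreasing $[0,1]$-valued processes $\Lambda^1,\dots,\Lambda^N$ adapted to $\xi$, with $\Lambda^i_{-1}=0$. We show that some outcome satisfies
\begin{equation}
\lambda\cdot(v-E\pi)+E\sum_{t\leq\theta}\Delta\Lambda_t\cdot(\hat g(\xi_t)-\pi)\leq\frac{N(3B+2\omega)}{n}=:\gamma . \label{lagrange}
\end{equation}
Take independent variables $\zeta_{ij}$, uniform on $((j-1)/n,j/n)$ for $1\leq j\leq n$ and independent of $\xi$. Put $\widetilde\Lambda^i_t=n^{-1}\#\{j\,|\,\zeta_{ij}\leq\Lambda^i_t\}$, $\lambda_t=\lambda+\widetilde\Lambda_t$ and $k_t=Nn-n\sum_i\widetilde\Lambda^i_t$. Let $\theta$ be the first time at which $U_{k_t}(\xi_t,\lambda_t)=c(\xi_t,\lambda_t)$, and let $\pi$ attain this maximum. By (\ref{jump}) and (\ref{step}),
\[
U_{k_t}(\xi_t,\lambda_t)-\sum_{s\leq t}\Delta\widetilde\Lambda_s\cdot\hat g(\xi_s)
\]
is a bounded submartingale up to $\theta$. Its initial value is at least $U_{Nn}(y,\lambda)\geq\lambda\cdot v$. Hence the left side of (\ref{lagrange}) is at most zero when $\Lambda$ is replaced by $\widetilde\Lambda$.

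Since $|\widetilde\Lambda^i-\Lambda^i|\leq1/n$, this replacement alters the term containing $\pi$ by at most $NB/n$. For the other term fix $i$. Let $q(s)$ be the value of $\hat g_i(\xi_t)$ at the first $t$ with $\Lambda^i_t\geq s$, and let $q(s)=0$ if there is none. Then $\sum_{t\leq\theta}(\Delta\widetilde\Lambda^i_t-\Delta\Lambda^i_t)\hat g_i(\xi_t)$ differs from
\[
\sum_{j=1}^n\mathbb{I}_{[\Lambda^i_\theta>(j-1)/n]}\Big(\frac{q(\zeta_{ij})}{n}-\int_{(j-1)/n}^{j/n}q(s)\,ds\Big)
\]
only through the last block which has been entered, and so by at most $2(B+\omega)/n$. The $j$-th indicator is determined by $\xi$ and by stopping decisions taken before $\Lambda^i$ exceeds $(j-1)/n$. It does not depend on $\zeta_{ij}$, so every summand has mean zero. This proves (\ref{lagrange}).

\emph{Step 3.} Encode an outcome by giving, for each finite path of $\xi$, the conditional probability of stopping at its end and the product of this probability with the conditional mean of $\pi$. Outcomes then form a compact convex set in the product topology. The left side of (\ref{lagrange}) is affine in $(\lambda,\Lambda)$. It is affine in the outcome, and continuous because $\xi$ is absorbed a.s. By the minimax theorem \cite{Fan} a single outcome satisfies (\ref{lagrange}) for all $(\lambda,\Lambda)$. For this outcome $E\pi=v$, and
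\begin{equation}
E\big[(\hat g_i(\xi_\sigma)-\pi_i)\,\mathbb{I}_{[\sigma\leq\theta]}\big]\leq\gamma \label{grid}
\end{equation}
for all $i$ and all stopping times $\sigma$ of $\xi$.

\emph{Step 4.} Form a tree, at first with vertical segments allowed, whose main nodes are $(\xi_t,E[\pi\,|\,\xi_0,\dots,\xi_t,\theta\geq t])$. Such a node splits vertically according to whether $\theta=t$ or $\theta>t$. The first branch splits vertically into finitely many leaves, each within one cell of $\Gamma$. The second splits into two main nodes. Truncate the tree at a large $t$. Tilt each vertical segment slightly about its parent, translating the subtrees with the children, and contract the first coordinate slightly towards $y$ so that it lies in $(0,1)$. This preserves all probabilities, and $Y$ now moves a martingale through the tree as in Lemma \ref{lemma construct}.

In (\ref{early}) delay $\tau$ until the next main node or leaf. By optional sampling this changes the left side only through the movement of $g_i(Y)$ over about one cell. At the leaves near $\Gamma\subseteq K_0$ the positive part of $g_i-v_i$ is small, and the truncated leaves have small probability. Among rules which stop at main nodes, one that depends only on the node is optimal, and (\ref{grid}) applies to it. Hence (\ref{early}) holds with $3NB/n+o(1)$ as the mesh and the perturbations tend to zero. Lemma \ref{lemma enforce} completes the proof.
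\end{proof}

\section{Subgame perfect equilibrium in optimal stopping games}
\label{section perfect}

The punishments in Lemma \ref{lemma enforce} need not be in the interest of those who carry them out. In a subgame perfect equilibrium only equilibrium stops can be threatened, and a player can always obtain at least their worst equilibrium payoff. For $\A$ as in (\ref{V}) we therefore replace $g_i$ and $h_i$ by
\begin{align*}
g^{\A}_i(y)&=g_i(y)\vee\min\{v_i\,|\,v\in\V_{\A}(y)\},\\
h^{\A}_i(y)&=g_i(y)\vee\min\{W^S_i(y)\,|\,(y,S)\in\A,\;S\neq\{i\}\},
\end{align*}
where $\min\emptyset=\infty$. These functions are lower semicontinuous and $g^{\A}_i\leq h^{\A}_i$. Put
\[
m^{\A}_i=(h^{\A}_i)^{g^{\A}_i}_{**}\qquad,\qquad \A'=\A\setminus\{(y,\{i\})\,|\,1\leq i\leq N,\;m^{\A}_i(y)>g_i(y)\}.
\]
The set $\A'$ is closed, contains the end pairs and increases with $\A$. Define $\A_{n+1}=\A_n'$ and $\A_\infty=\bigcap_n\A_n$.

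\begin{lemma}
\label{lemma fixed}
The set $\A_\infty$ is the largest solution of $\A'=\A$.
\end{lemma}

\begin{proof}
Every solution lies in each $\A_n$ by monotonicity. By Theorem \ref{theorem duality}, $\V_{\A_n}\downarrow\V_{\A_\infty}$, so $g^{\A_n}_i$ and $h^{\A_n}_i$ increase to $g^{\A_\infty}_i$ and $h^{\A_\infty}_i$. By lower semicontinuity and compactness, a line satisfying (\ref{admissible below}) for the limits satisfies it for some finite $n$. A pair removed from $\A_\infty$ would therefore have been removed from some $\A_n$.
\end{proof}

The next lemma shows that a player who fails to stop can be deterred either by another coalition or by a chord of $g^{\A}_i$.

\begin{lemma}
\label{lemma chord}
Suppose that $\A'=\A$, $(z,\{i\})\in\A$ and $h^{\A}_i(z)>g_i(z)$, and let $\eps>0$. Then $0<z<1$, and for all $\alpha<z<\beta$ sufficiently close to $z$ the affine function $\ell$ which agrees with $g^{\A}_i$ at $\alpha$ and $\beta$ satisfies
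\[
|\ell-g_i(z)|\leq\eps\text{ on }[\alpha,\beta]\quad,\quad \ell(z')\leq g_i(z')\text{ if }z'\in[\alpha,\beta]\text{ and }(z',\{i\})\in\A .
\]
\end{lemma}

\begin{proof}
At $0$ and $1$ we have $h^{\A}_i=g_i=0$, so $0<z<1$. Choose $c\in(0,\eps)$ and an interval $J$ centred at $z$ on which $h^{\A}_i>g_i(z)+c$ and $g_i>g_i(z)-c/2$. Suppose that $g^{\A}_i(y)>g_i(z)+c$ for some $y\in J$. Then $y\neq z$, because $g^{\A}_i(z)=g_i(z)$. The line taking the values $g_i(z)+c$ at $y$ and $g_i(z)-c/2$ at $2z-y$ satisfies (\ref{admissible below}) between these points. This gives $m^{\A}_i(z)\geq g_i(z)+c/4$, contrary to $\A'=\A$.

Hence $|g^{\A}_i-g_i(z)|\leq c$ on $J$, which gives the first claim for $\alpha,\beta\in J$. Moreover $\ell-s$ satisfies (\ref{admissible below}) for each $s>0$. So $\ell\leq m^{\A}_i$ on $[\alpha,\beta]$, and the second claim follows from $\A'=\A$.
\end{proof}

\begin{theorem}
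\label{theorem perfect}
Suppose that the gains are continuous and satisfy (\ref{boundary}). If every section of $\V_{\A_\infty}$ is non-empty, then the subgame perfect payoffs of Definition \ref{def equilibrium} are
\[
\mathcal{P}(y)=\V_{\A_\infty}(y)\qquad\text{for all }y\in(0,1).
\]
Otherwise $\mathcal{P}(y)$ is empty for all $y\in(0,1)$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Take subgame perfect $\eps_k$-equilibria started at $y$ whose payoffs converge to $v$. Let $S^k(\vartheta)=\{i\,|\,\tau^k_i(\vartheta)=\vartheta\}$, and let $v^k(\vartheta)$ be the conditional payoff in the subgame at $\vartheta$. By (\ref{consistent}), if that subgame ends at $\theta<\infty$ then it is ended by $S^k(\theta)$.

Let $\A$ consist of the end pairs and of all $(z,S)$ with the following property: for every $\delta>0$ there are infinitely many $k$ for which some $\vartheta$ satisfies
\[
Q\big(\vartheta<\infty,\;|Y_\vartheta-z|<\delta,\;S^k(\vartheta)=S\big)>0 .
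\]
The set $\A$ is closed, and conditioning on these events in Lemma \ref{lemma necessary}(ii) gives $\A\subseteq\A_0$. We claim that for every $\delta>0$, all large $k$ and every $\vartheta$, a.s. on $\{\vartheta<\infty\}$,
\begin{align}
\dist((Y_\vartheta,S^k(\vartheta)),\A)&\leq\delta\quad\text{if }S^k(\vartheta)\neq\emptyset, \label{near A}\\
\dist((Y_\vartheta,v^k(\vartheta)),\V_{\A})&\leq\delta . \label{near V}
\end{align}
The first statement follows from the definition of $\A$ by compactness, and it implies the second when $S^k(\vartheta)\neq\emptyset$. If (\ref{near V}) failed for infinitely many $k$ on events with $S^k(\vartheta)=\emptyset$, we could condition on these events. Lemma \ref{lemma necessary}(i), together with (\ref{near A}) at the end of the subgame, would verify the hypotheses of Lemma \ref{lemma confine} for $\Gamma(\A)\cap K_0$. Its conclusion at time $\vartheta$ is a contradiction.

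Taking $\vartheta=0$ in (\ref{near V}) gives $v\in\V_{\A}(y)$. Since $Y$ hits each point of $(0,1)$ with positive probability, (\ref{near V}) also shows that every section of $\V_{\A}$ is non-empty. By Lemma \ref{lemma fixed} it remains to prove that $\A'=\A$.

Suppose that $(z,\{i\})\in\A$, and that a line $\ell$ with $\ell(z)>g_i(z)$ satisfies (\ref{admissible below}) for $g^{\A}_i$ and $h^{\A}_i$ on $[\alpha,\beta]\ni z$. As $g^{\A}_i(z)=g_i(z)$ we have $\alpha<z<\beta$. Choose $\delta>0$ and a neighbourhood of $z$ in $(\alpha,\beta)$ on which $\ell>g_i+2\delta$. For arbitrarily large $k$ there is an event of positive probability on which $S^k(\vartheta)=\{i\}$ and $Y_\vartheta$ lies in this neighbourhood. We work on that event.

Let $\nu$ be the earlier of $\min_{j\neq i}\tau^k_j(\vartheta)$ and the next exit time of $Y$ from $(\alpha,\beta)$. For $0<s<\delta$ let $\rho_s$ be the next time at which $(\ell-g_i)(Y_t)=s$. Then $\rho_s\wedge\nu$ is finite, because $\ell<g_i$ at $\alpha$ if $\alpha=0$ and at $\beta$ if $\beta=1$. As in Lemma \ref{lemma necessary}, fix $s$ with $\rho_s\neq\nu$ a.s. Let player $i$ stop at $\rho_s$ if $\rho_s<\nu$, and use $\tau^k_i(\nu)$ otherwise. In the second case $\ell(Y_\nu)\geq g_i(Y_\nu)$, and by (\ref{consistent}) the conditional payoff is $v^k_i(\nu)$. By (\ref{admissible below}), the closed sets
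\begin{gather*}
\{(z',S)\,|\,z'\in[\alpha,\beta],\;S\neq\{i\},\;g_i(z')\vee W^S_i(z')\leq\ell(z')\},\\
\{(z',v')\,|\,z'\in\{\alpha,\beta\},\;g_i(z')\vee v'_i\leq\ell(z')\}
\end{gather*}
are disjoint from $\A$ and from $\V_{\A}$ respectively. For large $k$, (\ref{near A}) and (\ref{near V}) therefore give $v^k_i(\nu)>\ell(Y_\nu)$ on $\{\nu<\rho_s\}$. The deviation is thus worth at least $\ell(Y_\vartheta)-\delta>g_i(Y_\vartheta)+\delta$, which is impossible once $\eps_k<\delta$.

\emph{Sufficiency: the plans.} Write $\A=\A_\infty$ and suppose that all sections of $\V_{\A}$ are non-empty. Fix $v\in\V_{\A}(y)$ and $\eps>0$.

To each $(z,S)\in\A$ attach a sequence $S_0=S,S_1,\dots$ with $(z,S_j)\in\A$ as follows. If $S_j=\{i\}$ and $h^{\A}_i(z)=g_i(z)$, choose $S_{j+1}\neq\{i\}$ with
\begin{equation}
W^{S_{j+1}}_i(z)\leq g_i(z). \label{handover}
\end{equation}
Otherwise the sequence ends at $S_j$. It may be infinite. If it ends with a singleton $\{i\}$, call this last term \emph{unguarded}. Lemma \ref{lemma chord} applies to such a term.

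Choose a short interval $J\ni z$, open in $[0,1]$, whose closure meets $\{0,1\}$ at most in $z$. We require every coordinate of every gains function to differ by at most $\eps$ on $\overline J$ from its value at $z$. If there is an unguarded term, take $J=(\alpha,\beta)$ as in Lemma \ref{lemma chord}, with chord $\ell$. Also choose relatively open intervals $J_0\ni z$, $J_1,\dots$ with $\overline{J_j}\subset J_{j+1}$ and union $J$.

The \emph{stopping phase} of $(z,S)$ starts with $Y\in J_0$ and ends when $Y$ leaves $J$. The members of $S_0$ are told to stop at every instant before $Y$ leaves $J_0$. From that moment the members of $S_1$ are told to stop until $Y$ leaves $J_1$, and so on. The last term, if there is one, continues until $Y$ leaves $J$.

Select finitely many pairs for which the sets $J_0\times\{S\}$ cover $\A$, and let $L$ bound the slopes of their chords in absolute value. Choose $\delta_n>0$ with $(L+1)\sum_n\delta_n\leq\eps$. Take them so small that $g_i(y')\leq v'_i+\eps$ whenever $(y',v')$ is within $\delta_n$ of $K_0$, and that the $\delta_n$-neighbourhood of each pair in $\A$ lies in a selected $J_0\times\{S\}$.

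The plans alternate between waiting phases, in which nobody is told to stop, and stopping phases. The $n$-th waiting phase has a target in the current section of $\V_{\A}$, the first target being $v$. If the target lies in $\Gamma(\A)$ the phase has length zero. Otherwise it runs the martingale $(Y_t,v(t))$ of Lemma \ref{lemma construct} with tolerance $\delta_n$. In either case it ends within $\delta_n$ of a point $(z',W^S(z'))$ with $(z',S)\in\A$. It is followed by the stopping phase of a selected pair $(z,S)$ whose interval $J_0$ contains both $z'$ and the current value of $Y$. If this phase ends with an unguarded term $\{i\}$, the next target minimises $v_i$ over the section of $\V_{\A}$. Otherwise the next target is arbitrary.

Only finitely many targets and pairs occur, so all choices can be made measurably. Each completed stopping phase moves $Y$ by at least a fixed distance, and $Y$ converges. Hence there are finitely many phases a.s. The set of players told to stop is right-continuous in time. Let $\tau_i(\vartheta)$ be the first time from $\vartheta$ onwards at which $i$ is told to stop. These times satisfy (\ref{consistent}). During a waiting phase the conditional payoff differs from $v(t)$ by at most $3\eps$ in each coordinate. In particular the initial payoff is within $3\eps$ of $v$ in each coordinate.

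\emph{Sufficiency: deviations.} Fix a player $i$. Call a time \emph{open} if it belongs to a waiting phase or to an unguarded term $\{i\}$.

Suppose first that $\vartheta$ is not open, and belongs to the term $S_j$ of the phase of $(z,S)$. If $S_j\neq\{i\}$, another player stops at once. If $S_j=\{i\}$, another player stops as soon as $Y$ leaves $J_j$. By (\ref{balanced}) and (\ref{handover}), in both cases
\begin{equation}
\text{no deviation from $\vartheta$ is worth more than }W^{S_j}_i(z)+\eps. \label{closed}
\end{equation}
This includes the case in which $Y$ never leaves $J_j$, since then $z\in\{0,1\}$ and $W^{S_j}_i(z)=0$. The gain from deviating is thus at most $2\eps$.

Now suppose that $\vartheta$ is open. The first later time $\nu$ which is not open is finite, and is the end of a waiting phase, possibly of length zero. For $\vartheta\leq t<\nu$ put $Z_t=v_i(t)$ during waiting phases and $Z_t=\ell(Y_t)$ during unguarded terms. Let $Z_\nu$ be the final value of $v_i$ in the last waiting phase. The process $Z$ is bounded and is a martingale within each phase. At the end of an unguarded term it does not jump upwards, because there $\ell=g^{\A}_i$ and the next target minimises $v_i$. When an unguarded term begins at the end $t$ of the $n$-th waiting phase, Lemma \ref{lemma chord} gives
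\[
\ell(Y_t)\leq\ell(z')+L\delta_n\leq g_i(z')+L\delta_n\leq v_i(t)+(L+1)\delta_n .
\]
The upward jumps therefore total at most $\eps$, and $E[Z_{\tau\wedge\nu}|\F_\vartheta]\leq Z_\vartheta+\eps$ for all $\tau\geq\vartheta$.

By stopping at $\tau<\nu$ player $i$ receives $g_i(Y_\tau)\leq Z_\tau+2\eps$. By (\ref{closed}), waiting until $\nu$ is worth at most $W^S_i(z)+\eps\leq Z_\nu+3\eps$. So no deviation is worth more than $Z_\vartheta+4\eps$, whereas conforming is worth at least $Z_\vartheta-3\eps$. The plans form a subgame perfect $7\eps$-equilibrium, and $v\in\mathcal{P}(y)$.
\end{proof}

We finish with a game whose efficient equilibrium payoffs can be found in closed form and are missed by hitting times. The calculation is modelled on the Bellman function of \cite{SV} and the stopping rule of \cite{AY}. Thresholds which move in a similar way arise in the contracting problem of \cite{Mc}.

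\begin{example}[An impatient partner]
Let $X$ be a standard Brownian motion and $r=1/2$, so that $\varphi(x)=e^x$ and $\psi(x)=e^{-x}$. Payoffs in this example are written in the original units. Fix $d>0$. Player 1 receives $1$ if player 2 stops alone, and $\kappa=1/\cosh d$ if player 1 is among those who stop. Whoever stops, player 2 receives
\[
f(x)=\min\Big\{1,\frac{\cosh(x^+)-1}{\cosh2d-1}\Big\}.
\]
This is a war of attrition with $g_1$ concave and $h_2=g_2$. Hence $\A_0$ contains both singletons at every state, and $\Gamma=\Gamma(\A_0)$ corresponds to the payoffs $(\kappa,f(x))$ and $(1,f(x))$. For the same reasons $\A_0'=\A_0$, so $\mathcal{P}=\mathcal{N}$ by Theorems \ref{theorem nash} and \ref{theorem perfect}. We claim that for $x\leq0$ the Pareto frontier of this set is the curve
\begin{equation}
V_1(x,s)=\frac{\cosh(s-x)}{\cosh d}\;,\quad V_2(x,s)=e^{(s-d)\coth d}\,\frac{\sinh(x-s+d)}{\sinh2d}\;,\quad x\leq s\leq x+d. \label{frontier}
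\end{equation}

Put $s_t=d\wedge(s\vee\max_{t'\leq t}X_{t'})$, and let $\theta$ be the first time at which $X_t=s_t-d$ or $X_t=2d$. Both functions in (\ref{frontier}) are $r$-harmonic in $x$, and their $s$-derivatives vanish at $x=s$. Hence the processes $e^{-t/2}V_i(X_t,s_t)$ are bounded $P_x$-martingales up to $\theta$, at which time $(V_1,V_2)=(1,f(X_\theta))$. Clearly $V_1\geq\kappa$ and $V_2\geq0$. As $V_2$ decreases in $s\geq x$, when $X_t>0$ we have $V_2\geq\sinh X_t/\sinh2d\geq f(X_t)$. After rescaling, Lemma \ref{lemma confine} shows that the curve lies in $\hull(\Gamma)$.

For the converse put
\[
L_s(x,v_1)=e^{(s-d)\coth d}\,\frac{\cosh(x-s+d)-v_1}{\cosh2d-1}\quad,\quad L(x,v_1)=\min_{x\wedge d\leq s\leq d}L_s(x,v_1).
\]
The derivative of $L_s$ in $s$ is a positive multiple of $\cosh(s-x)-v_1\cosh d$. It follows that $L(x,V_1)=V_2$ along (\ref{frontier}), and that $L(x,\kappa)\geq L(x,1)\geq f(x)$ for all $x$. Consider $\Psi=(v_2-L(x,v_1))^+/u(x)$ as a function of the rescaled variables. It is continuous on $K_0$ and vanishes on $\Gamma$, and each $(v_2-L_s)/u$ is affine in these variables. A minimising $s$ remains in the allowed range at nearby points, unless $s=x<d$. In that case, for $x'>x$ and $v_1'\geq\kappa$ the formula for the derivative gives
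\[
L(x',v_1')\leq L_{x'}(x',v_1')\leq L_x(x',v_1')+O((x'-x)^3).
\]
Thus Lemma \ref{lemma max} applies, and $v_2\leq L(x,v_1)$ on the hull. Equilibrium payoffs satisfy $\kappa\leq v_1\leq1$, so the claim follows. In particular the best equilibrium payoff of player 2 is
\[
\frac{e^{(x-d)\coth d}}{2\cosh d}>0\qquad\text{for all }x\leq0 .
\]

By contrast, suppose that an exact equilibrium consists of hitting times of closed sets, so that the game ends when $X$ leaves an interval. Player 1 must be willing to wait at every point of the interval, which forces it to be bounded. If its length is $2l$, waiting at the midpoint is worth at most $1/\cosh l$, so $l\leq d$. For $x\leq-2d$ every such equilibrium therefore gives player 2 the payoff zero.
\end{example}

\end{document}
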